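# Risk-independent Sample Complexity of Data-driven Stochastic Barrier Functions under Likelihood-ratio Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free safety certificates for systems with known dynamics and unknown noise need at least order $1/p$ samples to certify a failure probability $p$. We show that knowing the noise density up to a constant factor removes the dependence on $p$ altogether. Let the noise law lie in a known class whose members have likelihood ratios at most $\Lambda\ge2$, and let $\varepsilon\le1/2$. For any measurable dynamics and safe set, any fixed initial state and any horizon $T$,
$$O\big(\varepsilon^{-1}(\Lambda+1)^{1/\varepsilon-1}\,T\ln(1/\beta)\big)$$
samples give a bound $\hat p$ with $p\le\hat p\le32p^{1-\varepsilon}$, with confidence $1-\beta$. For $\varepsilon\le1/8$ and $T\ge8/\varepsilon$, this is worst-case optimal among all methods, up to a factor depending only on $\varepsilon$. The certificates are stochastic barrier functions obeying a new convex condition. With a sample size quadratic in $T$, the approach extends to piece-wise affine systems with arbitrary initial sets, and to controller synthesis with finitely many modes. For every convex class of noise laws, we also determine the threshold exponent $\alpha$ up to which $p^\alpha$ can be certified with a sample size independent of $p$. All bounds concern data, not computation time.

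## I. Introduction

Safety requirements for life-critical systems are often stated as failure probabilities near $10^{-9}$, far below what testing can establish [2]. Stochastic Barrier Functions (SBFs) [3], [4] can prove such bounds from a model, but the model must include the noise distribution, which is usually known only through samples. Mathiesen et al. [1] design SBFs from noise samples at a cost logarithmic in $1/\beta$, where $1-\beta$ is the confidence. This makes $\beta=10^{-9}$ affordable.

The failure probability itself, which we call the *risk*, remains expensive. Certifying risk $\delta$ over $T$ steps with their method takes at least about $T\ln(1/\beta)/\delta$ samples. Without prior knowledge this is unavoidable, since a noise value that has never been observed may be fatal. With only a rough noise model and no data, the modelling error compounds exponentially in $T$. We therefore ask: *can samples and a rough noise model together certify arbitrarily small risks, with a sample size that does not depend on the risk?*

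We answer this positively and find the optimal sample size. Accuracy is measured on the logarithmic scale: a certificate of order $p^{1-\varepsilon}$ recovers a fraction $1-\varepsilon$ of the "nines" in the true safety probability. The contributions are:

- A convex barrier condition that yields a valid certificate with no additive error term, whenever the prior class contains the true law. The sample size is independent of the barrier template and the initial set (Theorem 1).
- For classes with likelihood ratios at most $\Lambda\ge2$ and one initial state, the worst-case sample complexity $\Theta_\varepsilon(T\Lambda^{1/\varepsilon-1}\ln(1/\beta))$, for $\varepsilon\le1/8$ and $T\ge8/\varepsilon$ (Theorems 2 and 3).
- For every convex class, the exact threshold exponent for risk-independent certification from one initial state (Theorem 4).
- Under the likelihood-ratio bound, risk-independent sample sizes for piece-wise affine (PWA) systems with arbitrary initial sets, and for synthesis with finitely many modes (Theorems 3 and 5).

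Section II recalls concentration inequalities, and Section III states the problem. Section IV introduces the barrier condition. The main results are in Section V, an example is in Section VI, and the proofs are in Section VIII.

*Related works.* Data-driven SBFs have been built from the scenario approach [1], [5], from sample averages [6], and from VC and Rademacher bounds [7]. These methods pay for sampling with an additive error, which limits the risk they can certify. Abstraction-based methods learn transition intervals [8] or an ambiguity set for the noise law [9]. We know of no risk-independent accuracy guarantee for either family.

Logarithmic accuracy is a standard goal in rare-event simulation [11], and importance sampling has been used for certification [12], but there the noise law is known. Rényi divergence bounds [13] transfer rare-event probabilities between models without data, with a loss exponential in $T$ for independent noise. The closest statistical work is that of Huang, Lam and Liu [14]. For sums of independent variables, they prove that missing tail information is far less harmful under light tails than under heavy tails, and they derive heuristic sample sizes. Our results are finite-sample and cover arbitrary dynamics.

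Several tools are borrowed. Time-varying and exponential barriers appear in [10], stage-wise sampling in [18], and density bands in [21]. Our one-step equation resembles that of an expectile [22]. The two key estimates are forward and reverse hypercontractive inequalities, and they pass from one step to $T$ steps by the classical tensorisation argument [15]–[17]. What is new is a sample-based barrier operator that satisfies both. We also use the median trick, Le Cam's two-point method and Dudley's packing argument [19].

### A. Notation

All sets and functions are Borel. For a probability measure $P$ and $h\ge0$, write $Ph=\int h\,dP$ and $\|h\|_r=(Ph^r)^{1/r}$, $r>0$. Norms of functions of the noise refer to the true law $P$. The symbols $\mathbb E$ and $\Pr$ refer to the data. We write $z_+=\max(z,0)$ and set $0^{-q}=\infty$. Constants in $O(\cdot)$ are universal.

## II. Preliminaries

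We use two standard facts [20, Chapter 2].

**Proposition 1 (Lower tails).** Let $Z_1,\dots,Z_m$ be iid., bounded and non-negative, with mean $\mu$ and variance $v$. Let $Y=\frac1m\sum_iZ_i-\mu$ and $d,\lambda>0$. Then
$$\Pr\{Y\le-d\}\le\exp\big(-md^2/(2\mathbb EZ_1^2)\big).\tag{1}$$
If $\mu\le1$, Bennett's inequality for the variables $\mu-Z_i\le1$ gives
$$\mathbb Ee^{-\lambda Y}\le\exp\big(mv(e^{\lambda/m}-1-\lambda/m)\big),\qquad\Pr\{Y\le-d\}\le(1+d/v)^{-md/2}.\tag{2}$$

**Proposition 2 (Medians).** Let $J$ be odd. If each of $J$ independent random variables lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-J/8}$.

## III. Problem statement

### A. Stochastic systems and prior knowledge

Consider the system
$$x_{t+1}=f(x_t)+\eta_t,\qquad x_0\in X_0,\tag{3}$$
where $f:\mathbb R^n\to\mathbb R^n$ is known and the $\eta_t$ are iid. with unknown law $P$. We are given a set $D$ of $N$ independent samples from $P$, and a *prior class* $\mathcal P$ containing $P$. Its upper expectation is
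$$\overline Eh=\sup_{Q\in\mathcal P}Qh.$$

We say that $\mathcal P$ *has ratio* $\Lambda$ if $Q(A)\le\Lambda Q'(A)$ for all $Q,Q'\in\mathcal P$ and all sets $A$. An example is the band of all densities between $\varrho/\Lambda$ and $\varrho$, for a known function $\varrho$. No smoothness is assumed, so in general the law itself cannot be learned uniformly in total variation.

### B. Time-bounded probabilistic safety

Let $\mathcal S\supseteq X_0$ be the safe set and $\mathcal U=\mathbb R^n\setminus\mathcal S$. Let $p_P(x)$ be the probability that System (3), started at $x$, visits $\mathcal U$ by time $T$. The risk is $p_P=\sup_{x\in X_0}p_P(x)$, and the safety probability is $1-p_P$.

**Definition 1 (Certificate).** Let $\varepsilon\in(0,1/2]$ and $\beta\in(0,1/4]$. An *$(\varepsilon,\beta)$-certificate* is a statistic $\hat p(D)$ such that
$$P^N\{p_P\le\hat p\le32\,p_P^{1-\varepsilon}\}\ge1-\beta\quad\text{for all }P\in\mathcal P.$$

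We call the first inequality *validity* and the second *accuracy*. The goal is to obtain both with $N$ independent of $p_P$.

## IV. Stochastic barrier functions with charged jumps

A classical SBF is a function $B\ge0$ with $B\le\gamma$ on $X_0$ and $B\ge1$ on $\mathcal U$, whose expected one-step increase on $\mathcal S$ is at most $c\ge0$. It certifies $p_P\le\gamma+cT$ [3].

The design in [1] imposes $B(f(x)+w)+\nu\le B(x)+c$ for all $x\in\mathcal S$ and $w\in D$, and its buffer satisfies $\nu\ge1-\beta^{1/N}$. Follow a trajectory driven by sampled noise. If it leaves $\mathcal S$, then $\gamma+cT\ge1$. Otherwise $0\le B(x_T)\le\gamma+(c-\nu)T$. In either case
$$\gamma+cT\ge\min\{1,\;T(1-\beta^{1/N})\}.\tag{4}$$

To remove this floor, we use a condition that is homogeneous in $B$. Let $N=Tm$ and split $D$ into $T$ blocks $\{w_{t,1},\dots,w_{t,m}\}$, $0\le t<T$. Write $\widehat E_th=\frac1m\sum_ih(w_{t,i})$.

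**Definition 2 ($K$-SBF).** Let $K>1$. Functions $B_0,\dots,B_T:\mathbb R^n\to[0,\infty)$ form a *$K$-SBF of level $\gamma$* if $B_0\le\gamma$ on $X_0$, every $B_t\ge1$ on $\mathcal U$, and, for all $x\in\mathcal S$ and $t<T$,
$$\widehat E_t\big[B_{t+1}(f(x)+\cdot)\big]+\overline E\big[\big(B_{t+1}(f(x)+\cdot)-KB_t(x)\big)_+\big]\le B_t(x).\tag{5}$$

Thus the data account for moves that multiply the barrier by at most $K$, and larger jumps are charged to the prior class. Condition (5) is convex in $(B_0,\dots,B_T)$.

For bounded $b\ge0$, let $\Phi_t(b)$ be the solution $u$ of
$$u=\widehat E_tb+\overline E(b-Ku)_+.\tag{6}$$
The right-hand side is continuous and non-increasing in $u$, so there is a unique solution, and it lies in $[0,\sup b]$. The map $\Phi_t$ is monotone and positively homogeneous. Since $u\ge P(b-Ku)_+\ge Pb-Ku$, we also have
$$\Phi_t(b)\ge Pb/(K+1).\tag{7}$$

Define $B^\star_T=\mathbf 1_{\mathcal U}$ and, for $t<T$,
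$$B^\star_t=1\ \text{ on }\mathcal U,\qquad B_t^\star(x)=\Phi_t\big(B^\star_{t+1}(f(x)+\cdot)\big)\ \text{ for }x\in\mathcal S.\tag{8}$$
By backward induction, $B^\star$ is the pointwise least $K$-SBF. The function $B^\star_t$ depends only on blocks $t,\dots,T-1$.

Whenever we take expectations of $B^\star$, all laws in $\mathcal P$ are absolutely continuous with respect to $P$. The supremum in $\overline E$ can then be taken over a countable subclass that is dense in total variation, so $B^\star$ is jointly measurable in the state and the data.

## V. Data-driven certification of rare failures

### A. Validity and accuracy

For $a\in(0,1)$ and $K>1$, set
$$\varphi(z)=az+1-a-z^a,\qquad L=L(a,K)=\frac{(K-1)^2}{\varphi(K)}.$$

**Theorem 1 (Validity).** Let $\mathcal P$ be any class containing $P$, and let $X_0$ be arbitrary. Let $q\ge1$, $\beta\in(0,1)$ and $m\ge18qL$. With confidence $1-\beta$, every $K$-SBF, of any level $\gamma$, satisfies
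$$p_P\le\big(\beta^{-1/q}\gamma\big)^a.$$

For $q\ge\ln(1/\beta)$, this gives $p_P\le(e\gamma)^a$. The barrier may be chosen after seeing the data, from any template. It need not satisfy the expectation condition under the true law, since the theorem certifies its level directly.

**Theorem 2 (Accuracy).** Let $s>1$ and $\Lambda,\kappa\ge0$, and suppose that
$$\overline Eh\le\Lambda\,Ph+\kappa\|h\|_s\quad\text{for all bounded }h\ge0.\tag{9}$$
If $m\ge K\ge2e(\Lambda+1)^{1/(s-1)}$, then for every $x$,
$$\mathbb E\big[B_0^\star(x)^s\big]\le(1+s\kappa)^{sT}\,p_P(x).$$

A class with ratio $\Lambda$ satisfies (9) with $\kappa=0$. In that case neither theorem loses anything as $T$ grows.

### B. Optimal sample complexity

We call the problem *PWA of size $(\ell,H)$* if $f$ is affine on each of $\ell$ regions partitioning $\mathbb R^n$, and membership in these regions and in $\mathcal S$ is determined by the signs of $H$ affine functions.

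**Theorem 3 (Main result).** Let $\Lambda\ge2$, $\varepsilon\in(0,1/2]$, $\beta\in(0,1/4]$ and $m_0=\varepsilon^{-1}(\Lambda+1)^{1/\varepsilon-1}$.

(a) If $\mathcal P$ has ratio $\Lambda$ and $X_0$ is finite, then for every $f$ and $\mathcal S$ there is an $(\varepsilon,\beta)$-certificate with
$$N=O\big(m_0\,T\ln(|X_0|/\beta)\big).$$

(b) If $\mathcal P$ has ratio $\Lambda$ and the problem is PWA of size $(\ell,H)$, then for every $X_0$ there is an $(\varepsilon,\beta)$-certificate with
$$N=O\Big(m_0\,T\big(\varepsilon^{-1}nT\ln(n\ell H\Lambda)+\ln(1/\beta)\big)\Big).$$

(c) Suppose that $T\ge8/\varepsilon$ and $\Lambda^{1/\varepsilon-1}\ge11/\varepsilon$; the latter always holds for $\varepsilon\le1/8$. For the scalar system $x_{t+1}=x_t+\eta_t$ with $x_0=0$, there are an interval $\mathcal S$ and a class of ratio $\Lambda$ for which every $(\varepsilon,\beta)$-certificate needs
$$N\ge\frac{\varepsilon}{82}\,\Lambda^{1/\varepsilon-1}\,T\ln(1/\beta).$$

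**Remark 1.** For one initial state, (a) and (c) match up to a factor depending only on $\varepsilon$. This factor is $O(\varepsilon^{-2})$ when $\Lambda\ge1/\varepsilon$. The dimension does not appear in (a), although a given noise model may have a ratio $\Lambda$ that grows with it.

**Remark 2.** The prior alone determines $p_P$ up to a factor $\Lambda^T$. Using it for exponentially small risks, and Monte Carlo simulation for the others, gives a sample size $\Lambda^{O(T/\varepsilon)}\ln(1/\beta)$. Part (a) reduces this exponential dependence on $T$ to a linear one.

### C. Which prior knowledge is needed

For $P\in\mathcal P$, let $\alpha^\star(P)$ be the supremum of those $\alpha\in(0,1]$ for which some $C$ satisfies
$$Q(A)\le C\,P(A)^\alpha\quad\text{for all }Q\in\mathcal P\text{ and all sets }A.$$
Set $\alpha^\star(P)=0$ if there is no such $\alpha$.

**Theorem 4 (Threshold exponent).** Fix $\mathcal P$ and $P\in\mathcal P$, and consider problems with one initial state and $\beta\in(0,1/4]$.

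(a) If $0<\alpha<\alpha^\star(P)$, there are constants $c_1,c_2$, depending only on $\mathcal P,P,\alpha$, with the following property. For every $f,\mathcal S,x_0,T,\beta$, a $K$-SBF built from $N\le c_1T^{c_2}\ln(1/\beta)$ samples gives a bound $\hat p$ that is valid with confidence $1-\beta$ under every law in $\mathcal P$. Under $P$, it satisfies $\hat p\le32p_P^\alpha$ with probability at least $3/4$.

(b) If $\mathcal P$ is convex and $\alpha^\star(P)<\alpha\le1$, then for every $N$ there is a problem with $T=1$ for which no statistic has these two properties. This remains true with any constant in place of $32$.

For example, let $P=\mathcal N(0,\sigma^2I)$, and let $\mathcal P\ni P$ consist of the laws bounded by a fixed multiple of $\mathcal N(0,\bar\sigma^2I)$, where $\bar\sigma>\sigma$. Hölder's inequality gives $\alpha^\star(P)\ge\sigma^2/\bar\sigma^2$, and distant half-spaces give equality.

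### D. Controller synthesis

Now suppose that a controller chooses one of $M$ known maps $f_1,\dots,f_M$ at each step. Fix one initial state, and let $p_P^{\rm opt}$ be the least risk of a feedback policy. In (8), take the minimum over the modes, and let $\hat\pi$ choose the first minimising mode.

**Theorem 5 (Synthesis).** Let $\mathcal P$ have ratio $\Lambda$, with $\Lambda,\varepsilon,\beta,m_0$ as in Theorem 3. For a suitable $K$ and
$$N=O\Big(m_0\,T\big(T\ln M+\ln(1/\beta)+\varepsilon^{-2}\ln\Lambda\big)\Big),$$
there is a statistic $\hat p$ such that, under every $P\in\mathcal P$:

- with confidence $1-\beta$, the true risk of $\hat\pi$ is at most $\hat p$;
- with probability at least $3/4$, $\hat p\le11\,(p_P^{\rm opt})^{1-\varepsilon}$.

### E. Linear programming formulation

Partition $\mathbb R^n$ into cells $C_1,\dots,C_{\bar\ell}$, and let $B_t=z_{t,j}\ge0$ on $C_j$. Let $\nu_{ij}$ be an upper bound on $Q\{w:f(x)+w\in C_j\}$ over $Q\in\mathcal P$ and $x\in C_i\cap\mathcal S$. Minimise $\gamma$ subject to
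$$\begin{aligned}
&z_{0,i}\le\gamma&&\text{if }C_i\text{ meets }X_0,\\
&z_{t,j}\ge1&&\text{if }C_j\text{ meets }\mathcal U,\\
&y_{t,i,k}\ge z_{t+1,j}&&\text{if }f(C_i\cap\mathcal S)+w_{t,k}\text{ meets }C_j,\\
&\tfrac1m\textstyle\sum_ky_{t,i,k}+\sum_j\nu_{ij}(z_{t+1,j}-Kz_{t,i})_+\le z_{t,i}&&\text{if }C_i\text{ meets }\mathcal S.
\end{aligned}$$

With slack variables for the positive parts, this is a linear program with $O(N\bar\ell^2)$ constraints, the same order as in [1]. Every feasible point is a $K$-SBF, so Theorem 1 applies even if the partition is refined using the data. The accuracy results concern $B^\star$ and do not include the error of a fixed partition.

## VI. Example

We illustrate Theorem 1 in closed form. Take a scalar system with $|f(x)|\le|x|$, which includes the random walk dynamics of [1]. Let $X_0=[-\frac12,\frac12]$, $\mathcal S=(-44,44)$ and $T=100$. Let $\mathcal P$ contain all laws on $[-1,1]$. Set
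$$M_t=\max\{\widehat E_te^{w},\widehat E_te^{-w}\}\ge1,\qquad B_t(x)=2e^{-44}\cosh(x)\prod_{j=t}^{T-1}M_j.$$
The sample average in (5) is at most $B_t(x)$. Also $B_{t+1}(f(x)+w)\le eB_t(x)$ for $|w|\le1$. Hence this is a $K$-SBF with $K=e$ and $\gamma=B_0(1/2)$.

For $a=0.9$ we have $L\le34$. With $q=21$ and $m=13000$, Theorem 1 certifies $p_P\le(e\gamma)^{0.9}$ with confidence $1-10^{-9}$.

Suppose that the true noise is uniform. Then $\mathbb EM_t\le P\cosh+(P\sinh^2/m)^{1/2}\le1.181$, so $\mathbb E\gamma\le3\cdot10^{-12}$. By Markov's inequality, the certified risk is below $10^{-9}$ with probability at least $0.9$.

This uses $1.3\cdot10^6$ samples. By (4), the design of [1], which does not use the known support, needs more than $2\cdot10^{12}$.

## VII. Conclusions

If the noise law is known up to a constant likelihood ratio, any fixed fraction of the nines of a safety probability can be certified with a sample size that does not depend on how many nines there are. For one initial state, barrier functions attain the optimal worst-case dependence on the horizon, the confidence and the ratio, in the range of Theorem 3(c). We have not bounded the partition size needed to approach $B^\star$. We have also not shown that the extra factor $T$ in Theorems 3(b) and 5 is necessary.

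## VIII. Technical proofs

In Lemmas 1 and 2, $b\ge0$ is a fixed bounded function and the block index is omitted.

### A. Proof for Theorem 1

**Lemma 1 (Reverse inequality).** If $P\in\mathcal P$, $q\ge1$ and $m\ge18qL$, then $\mathbb E\,\Phi(b)^{-q}\le\|b\|_a^{-q}$.

*Proof.* We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(z)=a(1-a)z^{a-2}$. Hence $\varphi(K)\le(K-1)^2/8$. Also $\varphi(K)\le K-1$. Thus $L\ge\max(8,K-1)\ge8K/9$, and
$$m\ge144q,\qquad m\ge16qK.\tag{10}$$
Since $\varphi''$ decreases, so does $\varphi(z)/(z-1)^2$. Moreover, $\varphi$ increases on $[1,\infty)$. Therefore
$$\varphi(z)\ge(\min(z,K)-1)^2/L\quad\text{for all }z\ge0.\tag{11}$$

The claim is trivial if $Pb=0$, so normalise $Pb=1$. Put
$$u=\Phi(b),\quad g=\min(b,K),\quad v=\operatorname{Var}_Pg,\quad\omega=v/m,\quad Y=\widehat Eg-Pg.$$
By (11), $Pb^a=1-P\varphi(b)\le e^{-v/L}$, and so $\|b\|_a^{-q}\ge e^{qv/L}\ge e^{18q^2\omega}$. It suffices to prove $\mathbb Eu^{-q}\le e^{17q^2\omega}$.

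*Step 1: a linear lower bound.* Pointwise,
$$(b-Ku)_+\ge(b-K)_+-K(u-1)\mathbf 1_{\{b>K\}}.$$
Insert this in (6), using $\overline E\ge P$ and $b\ge g$. We get $u\ge1+Y-K(u-1)P\{b>K\}$, that is,
$$u\ge1+\theta Y,\qquad\theta=\frac1{1+KP\{b>K\}}\in(0,1].\tag{12}$$
The number $\theta$ is deterministic.

*Step 2: moderate deviations.* Let $\lambda=5q$ and
$$\psi(y)=\frac{y^2}2+\frac{e^{-\lambda y}-1+\lambda y}{\lambda^2},\qquad G(y)=1-qy+q(q+1)\psi(y).$$
On $[-1/2,0]$ we have $(1+y)^{-1}\le4^{-y}$. Since $q+2\le3q$, it follows that $(1+y)^{-q-2}\le1+e^{-\lambda y}=\psi''(y)$ for all $y\ge-1/2$. Integrating twice from $0$ gives $(1+y)^{-q}\le G(y)$ on that range. As $G$ decreases on $(-\infty,0]$,
$$\max(1+y,1/2)^{-q}\le G(y)\quad\text{for all real }y.$$

By (2) and $\lambda/m\le5/144$, we have $\mathbb Ee^{-\lambda Y}\le e^{0.52\lambda^2\omega}=e^{13q^2\omega}$. Also $\mathbb EY=0$, $\mathbb EY^2=\omega$ and $\psi(\theta Y)\le\psi(Y)$. With (12) and $q(q+1)\le2q^2\le\lambda^2$, this gives
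$$\mathbb E\min(u^{-q},2^q)\le\mathbb EG(\theta Y)\le q^2\omega+e^{13q^2\omega}.\tag{13}$$

*Step 3: large deviations.* Let $y\ge2$ and $g_y=\min(b,K/y)$. If $u\le1/y$, then (6) gives $\widehat Eg_y+P(b-K/y)_+\le1/y$, and hence $\widehat Eg_y-Pg_y\le-1/2$. Since $Pg_y^2\le K/y$, (1) and (10) yield
$$\Pr\{u\le1/y\}\le e^{-my/(8K)}\le e^{-2qy}.$$
By (12), (2) and Bernoulli's inequality, we also have
$$\Pr\{u\le1/y\}\le\Pr\{Y\le-1/2\}\le\big(1+\tfrac1{2v}\big)^{-m/4}\le(16\omega)^2,$$
where the probability is zero if $v=0$. The geometric mean of the two bounds is $16\omega e^{-qy}$. Using $y^{q-1}e^{-qy}\le e^{-y}$, we obtain
$$\mathbb E(u^{-q}-2^q)_+\le\int_2^\infty qy^{q-1}\,16\omega e^{-qy}\,dy\le16e^{-2}q\omega\le3q^2\omega.$$

Adding (13) gives $\mathbb Eu^{-q}\le e^{13q^2\omega}+4q^2\omega\le e^{17q^2\omega}$. ∎

We now prove the theorem. A $K$-SBF for $\mathcal P$ is also one for $\{P\}$, so assume $\mathcal P=\{P\}$. Let $V_t(x)$ be the probability of visiting $\mathcal U$ during times $t,\dots,T$ from $x_t=x$. We show by backward induction that
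$$\mathbb EB^\star_t(x)^{-q}\le V_t(x)^{-q/a}.\tag{14}$$

This is immediate if $t=T$, $x\in\mathcal U$ or $V_t(x)=0$. Otherwise set $b=B^\star_{t+1}(f(x)+\cdot)$ and $V=V_{t+1}(f(x)+\cdot)$. Let $W$ be the probability measure with $dW=V\,dP/V_t(x)$. The function $b$ is independent of block $t$, so Lemma 1 applies conditionally on the later blocks. Together with Jensen's inequality, it gives
$$\mathbb EB_t^\star(x)^{-q}\le\mathbb E(Pb^a)^{-q/a}\le\mathbb E\Big(V_t(x)\int\frac{b^a}V\,dW\Big)^{-q/a}\le V_t(x)^{-q/a}\int V^{q/a}\,\mathbb Eb^{-q}\,dW.$$
The last integral is at most $1$ by the induction hypothesis. This proves (14).

Assume $p_P>0$, as there is otherwise nothing to prove. Choose deterministic points $x^j\in X_0$ with $V_0(x^j)\to p_P$, and let $\gamma^\star=\sup_jB_0^\star(x^j)$. By (14), $\mathbb E(\gamma^\star)^{-q}\le p_P^{-q/a}$. Markov's inequality gives $p_P\le(\beta^{-1/q}\gamma^\star)^a$ with probability at least $1-\beta$. Every $K$-SBF has level at least $\gamma^\star$. ∎

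### B. Proof for Theorem 2

**Lemma 2 (Forward inequality).** Under the assumptions of Theorem 2, $\mathbb E\,\Phi(b)^s\le(1+s\kappa)^sPb^s$.

*Proof.* Let $b_1,\dots,b_m$ be the sampled values of $b$. Put $u=\Phi(b)$, $A=\widehat Eb$ and $A'=A-b_1/m$, so that $0\le A'\le A\le u$.

Multiply (6) by $su^{s-1}$, and use (9) and Young's inequality $su^{s-1}A\le(s-1)u^s+A^s$. This gives
$$u^s\le A^s+\Lambda su^{s-1}P(b-Ku)_++s\kappa u^{s-1}\|b\|_s.$$
Convexity of $z^s$ implies $su^{s-1}(z-Ku)_+\le K^{1-s}z^s\mathbf 1_{\{z>Ku\}}$. Since $u\ge A'$ and $b_1$ is independent of $A'$,
$$\mathbb Eu^s\le\mathbb EA^s+\Lambda K^{1-s}\,\mathbb E\big[b_1^s\mathbf 1_{\{b_1>KA'\}}\big]+s\kappa\|b\|_s\,\mathbb Eu^{s-1}.\tag{15}$$

We show that the gain from averaging pays for the middle term. Let
$$\Delta=b_1^s-A^s-sA^{s-1}(b_1-A)\ge0.$$
By symmetry of the samples, $\mathbb E[A^{s-1}(b_1-A)]=0$, so $\mathbb E\Delta=Pb^s-\mathbb EA^s$. On the event $\{b_1>KA'\}$ we have $A\le2b_1/K$, because $m\ge K$. On that event,
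$$\Delta\ge b_1^s\big(1-s(2/K)^{s-1}\big)\ge\Lambda K^{1-s}b_1^s,$$
since $\Lambda+s2^{s-1}\le(\Lambda+1)(2e)^{s-1}\le K^{s-1}$. Hence the first two terms on the right of (15) sum to at most $Pb^s$.

With $\bar u=(\mathbb Eu^s)^{1/s}$, we obtain $\bar u^s\le\|b\|_s^s+s\kappa\|b\|_s\bar u^{s-1}$. If $\bar u\le\|b\|_s$, the claim holds. Otherwise, division by $\bar u^{s-1}$ gives $\bar u\le(1+s\kappa)\|b\|_s$. ∎

Conditioning on the later blocks, Lemma 2 gives, for $x\in\mathcal S$,
$$\mathbb EB_t^\star(x)^s\le(1+s\kappa)^s\int\mathbb EB^\star_{t+1}(f(x)+w)^s\,P(dw).$$
Backward induction yields $\mathbb EB^\star_t(x)^s\le(1+s\kappa)^{s(T-t)}V_t(x)$, which proves the theorem. ∎

### C. Proof for Theorem 3

*Parameters.* Let $\xi=\varepsilon^2/(4\ln(\Lambda+1))\le\varepsilon/8$. For a given $q\ge1$, choose
$$a=1-\xi,\quad\frac1s=1-\varepsilon+2\xi,\quad K=2e^2(\Lambda+1)^{1/\varepsilon-1},\quad m=\lceil162\,qK/\varepsilon\rceil.\tag{16}$$
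Then $m=O(qm_0)$ and $a/s\ge a^2/s\ge1-\varepsilon$. We have
$$\frac1{s-1}=\frac1{\varepsilon-2\xi}-1\le\frac1\varepsilon-1+\frac1{\ln(\Lambda+1)},$$
so Theorem 2 applies with $\kappa=0$.

Next, $\xi\ln K\ge2\xi+\varepsilon/8$, so $K^{-\xi}\le ae^{-\varepsilon/8}$. It follows that $\varphi(K)\ge aK(1-e^{-\varepsilon/8})\ge\varepsilon K/9$. Thus $L\le9K/\varepsilon$, and Theorem 1 applies.

*Part (a).* Take $q=3$ and fix $x\in X_0$. Theorem 1, applied to $\{x\}$, gives $p_P(x)\le(2B_0^\star(x))^a$ with probability at least $7/8$. Theorem 2 and Markov's inequality give $B_0^\star(x)^s\le8p_P(x)$ with probability at least $7/8$. Hence
$$p_P(x)\le(2B^\star_0(x))^a\le16\,p_P(x)^{1-\varepsilon}$$
with probability at least $3/4$.

Repeat this on $J$ independent data sets, where $J$ is the least odd integer above $8\ln(|X_0|/\beta)$. Take the median for each $x$, and then the maximum over $X_0$. By Proposition 2 and a union bound, the result lies in $[p_P,16p_P^{1-\varepsilon}]$ with probability at least $1-\beta$.

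*Part (b).* Fix a reference law $\mu\in\mathcal P$. Let $A_x\subseteq(\mathbb R^n)^T$ be the set of noise sequences that cause failure from $x$. Every $P\in\mathcal P$ satisfies $\Lambda^{-T}\mu^T\le P^T\le\Lambda^T\mu^T$.

If $p_\mu\le\Lambda^{-2T/\varepsilon}$, output $\hat p=\Lambda^Tp_\mu$ without using data. Then $p_P\le\hat p\le\Lambda^{-T}p_\mu^{1-\varepsilon}\le p_P^{1-\varepsilon}$.

Otherwise let $\rho=\Lambda^{-2T}p_\mu/2\ge\Lambda^{-3T/\varepsilon}/2$. Call a subset of $X_0$ *separated* if $\mu^T(A_x\triangle A_{x'})>\rho$ for any two of its points. Consider a separated set of finite size $I\ge2$, and draw $k=\lceil2\ln I/\rho\rceil$ sequences from $\mu^T$. A given pair of points has the same failure pattern on these sequences with probability at most $I^{-2}$. Therefore some draw gives $I$ distinct patterns.

For a fixed noise sequence, $x_t$ is one of at most $\ell^t$ affine functions of $x_0$. Failure is thus determined by the signs of at most $H(T+1)\ell^T$ affine functions of $x_0$. Any $h$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}2^i\binom hi\le(2h+1)^n$ sign patterns. Hence
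$$I\le\big(2kH(T+1)\ell^T+1\big)^n.$$
Put $y=(\ln I)/n$ and $\Gamma=12nH(T+1)\ell^T/\rho$. The last display implies $e^y\le\Gamma y\le\Gamma e^{y/2}$, so
$$\ln I\le2n\ln\Gamma=O\big(\varepsilon^{-1}nT\ln(n\ell H\Lambda)\big).$$

Choose a maximal separated set $X'$. It obeys this size bound and depends on neither $P$ nor $D$. For each $x\in X_0$, some $x'\in X'$ satisfies
$$p_P(x)\le p_P(x')+\Lambda^T\rho\le p_P(x')+p_P/2.$$
Thus $p_P/2\le\max_{x'\in X'}p_P(x')\le p_P$. Apply the construction of part (a) to $X'$ and double its output.

*Part (c).* Let $R=\Lambda^{1/\varepsilon-1}$, $k=\lceil7/\varepsilon\rceil\le7.5/\varepsilon$ and $r=ek\Lambda^{-1/\varepsilon}/T$. Then $k\le T$ and $\Lambda r=ek/(RT)\le1/8$. Let $P$ and $Q$ be the Bernoulli laws with means $r$ and $\Lambda r$. The class $\{P,Q\}$ has ratio $\Lambda$. Take $\mathcal S=(-k,k)$.

Put $\Pi=\binom Tkr^k$. A union bound gives $p_P\le\Pi$. Also $\Pi\ge(Tr/k)^k$, so $\Pi^\varepsilon\Lambda^k\ge e^{\varepsilon k}$. Finally, $2\Lambda rT=2ek/R\le\varepsilon k/2$. Counting the sequences with exactly $k$ ones gives
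$$p_Q\ge\Pi\Lambda^k(1-\Lambda r)^T\ge\Pi^{1-\varepsilon}e^{\varepsilon k-2\Lambda rT}\ge e^{3.5}p_P^{1-\varepsilon}>32\,p_P^{1-\varepsilon}.$$

For an $(\varepsilon,\beta)$-certificate, the event $E=\{\hat p\le32p_P^{1-\varepsilon}\}$ must therefore satisfy $P^N(E)\ge1/2$ and $Q^N(E)\le\beta$. But $Q\ge(1-\Lambda r)P$ as measures, so $\beta\ge\frac12e^{-2\Lambda rN}$. Using $\beta\le1/4$, we conclude that
$$N\ge\frac{RT\ln(1/(2\beta))}{2ek}\ge\frac{\varepsilon RT\ln(1/\beta)}{82}.\qquad∎$$

### D. Proof for Theorem 4

*Part (a).* Choose $\alpha<1/s<\alpha_2<\alpha_1<\alpha^\star(P)$, and a constant $C$ for the exponent $\alpha_1$. For $\tau\in(0,1]$, separating the cases $P(A)\ge\tau$ and $P(A)<\tau$ gives
$$Q(A)\le C\tau^{\alpha_1-1}P(A)+C\tau^{\alpha_1-\alpha_2}P(A)^{\alpha_2}.$$
Take $A=\{h>y\}$ and integrate over $y>0$, using $P\{h>y\}\le\min(1,\|h\|_s^s/y^s)$ in the last term. This proves (9) with
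$$\Lambda=C\tau^{\alpha_1-1},\qquad\kappa=\frac{Cs\alpha_2}{s\alpha_2-1}\,\tau^{\alpha_1-\alpha_2}.$$

Choose $1/\tau$ polynomial in $T$ so that $s\kappa\le1/T$. Set $a=s\alpha$, $q=\ln(1/\beta)$, $K=2e(\Lambda+1)^{1/(s-1)}$ and $m=\lceil18qL\rceil\ge K$. Convexity of $\varphi$ gives $L\le K/\varphi(2)$, so $N=Tm$ has the stated size.

By Theorem 1, $\hat p=(eB_0^\star(x_0))^a$ is valid under every law in $\mathcal P$. Under $P$, Theorem 2 and Markov's inequality give $B_0^\star(x_0)\le4e\,p_P^{1/s}$ with probability at least $3/4$. On that event, $\hat p\le4e^2p_P^\alpha\le32p_P^\alpha$.

*Part (b).* Let $C\ge1$ be the proposed accuracy constant, and let $\theta=1/(2N)$. Since $\alpha>\alpha^\star(P)$, there are $Q\in\mathcal P$ and a set $A$ with $\theta Q(A)>CP(A)^\alpha$. In particular $P(A)<1$. Take $f\equiv0$, $\mathcal U=A$ and any $x_0\notin A$.

The law $Q'=(1-\theta)P+\theta Q$ lies in $\mathcal P$ and has $p_{Q'}>Cp_P^\alpha$. If $\hat p\le Cp_P^\alpha$ has probability at least $3/4$ under $P$, then it has probability at least $\frac34(1-\theta)^N\ge3/8>\beta$ under $Q'$. This contradicts validity under $Q'$. ∎

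### E. Proof for Theorem 5

Use (16) with $q=T\ln M+\ln(1/\beta)+1/\xi$. Let $\vartheta=aq/(a+q)\ge a^2$ and $\hat p=(eB^\star_0(x_0))^\vartheta$.

*Accuracy.* The expectation of a minimum is at most the minimum of the expectations. The induction for Theorem 2, applied with the Bellman recursion for the optimal risk, therefore gives $\mathbb EB_0^\star(x_0)^s\le p_P^{\rm opt}$. With probability at least $3/4$,
$$\hat p\le4e\,(p_P^{\rm opt})^{\vartheta/s}\le11\,(p_P^{\rm opt})^{1-\varepsilon}.$$

*Validity.* The policy depends on the data, so Theorem 1 does not apply directly. Freeze trajectories when they leave $\mathcal S$. Consider a trajectory with noise sequence $\eta=(\eta_t)$ and modes $(j_t)$, and define
$$b_t=B^\star_{t+1}(f_{j_t}(x_t)+\cdot),\qquad R_t=\frac{\|b_t\|_a}{\Phi_t(b_t)},\qquad Z_t=\frac{b_t(\eta_t)^a}{Pb_t^a}.$$
Set $R_t=Z_t=1$ if $x_t\in\mathcal U$ or $Pb_t=0$. By (7), the remaining denominators are positive.

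For fixed noise and mode sequences, the states are deterministic. Then $R_t$ depends only on blocks $t,\dots,T-1$, and Lemma 1 bounds the expectation of $R_t^q$ over block $t$ by $1$. Integrating out blocks $0,1,\dots$ in that order gives $\mathbb E\prod_tR_t^q\le1$.

Now let $R=\prod_tR_t$ and $Z=\prod_tZ_t$ be taken along the closed loop under $\hat\pi$. Bounding $R^q$ by the sum over all $M^T$ mode sequences gives $\mathbb E\int R^q\,dP^T\le M^T$. Hence, with confidence $1-\beta$,
$$\int R^q\,dP^T\le M^T/\beta\le e^q.$$

Fix such data. Each $Z_t$ has conditional mean one given the past noise, so $\int Z\,dP^T=1$.

Almost surely, $b_t(\eta_t)>0$ implies $Pb_t>0$, and then $B_t^\star(x_t)=\Phi_t(b_t)>0$ by (7). On a failing trajectory, the barrier equals $1$ at the exit time. Arguing backwards from there, $Pb_t>0$ at all earlier times. The product therefore telescopes to $B_0^\star(x_0)Z^{1/a}R=1$ on almost every failing trajectory.

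Since $\vartheta/a+\vartheta/q=1$, Hölder's inequality bounds the true risk of $\hat\pi$ by
$$\int\big(B^\star_0(x_0)Z^{1/a}R\big)^\vartheta dP^T\le B_0^\star(x_0)^\vartheta\Big(\int R^q\,dP^T\Big)^{\vartheta/q}\le\hat p.\qquad∎$$
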